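# Simultaneous tomography of pure states and correlated readout noise without entangling gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for learning a quantum state together with arbitrary readout noise rely on trusted entangling gates or on a known reference state. We show that a pure state needs neither. With single-qubit gates alone the gauge freedom has $2^n-1$ parameters, yet purity removes all of them. Any unknown detector that responds to $n$-body correlations determines every pure $n$-qubit state up to time reversal of its tensor factors. If the detector tends to preserve parities, the state is unique and the reconstruction is stable, with a constant linear in $n$. For almost every state the whole detector is then determined too. We give an explicit algorithm and prove that, for fixed $n$, infidelity $\eta$ costs $\Theta(\eta^{-2})$ shots.

## 1 Introduction

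An imperfect state read by an imperfect detector produces statistics in which state preparation and measurement (SPAM) errors are mixed. Jayakumar et al. [1] studied how far the two can be separated when the gates in between are trusted, a task they call *simultaneous tomography*. They recover a state $\rho$ and an arbitrary readout noise matrix $A$ up to one gauge parameter, and show that purity of $\rho$ fixes this parameter.

Their protocol trusts Clifford circuits that change the support of Pauli strings. Such circuits need entangling gates, which are often the very components that an entangled test state is meant to diagnose. We therefore ask: *does purity still suffice when only single-qubit gates are trusted?* The gauge then has $2^n-1$ parameters, so solving $\mathrm{Tr}\rho^2=1$ as in [1] is no longer enough.

Protocols that use only local gates usually calibrate the detector on a known state [2, 3, 4]. Lin et al. [5] avoid a known state by using an ancilla and entangling gates. Roth et al. [6] use low rank for self-calibration, but require sparse calibration errors. Taherpour et al. [7] obtain local identifiability for regional noise matrices. On the structural side, the closest result we know is that of Wyderka, Huber and Gühne [8]: for odd $n$, the calibrated correlations of all odd orders determine a pure state.

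We answer the question affirmatively, for every pure state and arbitrarily correlated noise. First, we list all pure states compatible with the data. Second, we show that the $n$-body and $(n-1)$-body correlations determine the state stably, even when each correlation tensor carries an unknown positive factor. Third, we give an algorithm and find the optimal dependence of the shot count on the accuracy.

Two earlier ideas enter the proofs. Identifiability uses polynomial factorization, as in multidimensional phase retrieval [9]; a related factorization is known for a single spin [10]. Stability adapts the decision-tree bases of Gupta, He and O'Donnell [11]. These bases appear only in the analysis, and our measurements are nonadaptive.

- Sec. 2 describes the local gauge and settles identifiability.
- Sec. 3 gives the algorithm, its stability and its sample complexity.
- Sec. 4 shows what is lost by giving up entangling gates.
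- Sec. 5 discusses open problems. Proofs are in the appendices.

## 2 Setting and notation

### 2.1 Simultaneous tomography with local gates

A state $\rho$ of $n\ge2$ qubits is rotated by an error-free gate $U=U_1\otimes\cdots\otimes U_n$ and then measured. The outcome $y\in\{0,1\}^n$ has probability
$$P(y|U)=\mathrm{Tr}(E_yU\rho U^\dagger).$$
For a noise matrix as in [1], $E_y=\sum_zA_{yz}|z\rangle\langle z|$. We allow the detector $E$ to be any unknown POVM, which includes coherent crosstalk.

We write $\psi=|\psi\rangle\langle\psi|$ and call $1-|\langle\psi|\phi\rangle|^2$ the infidelity. Time reversal of a qubit is the antiunitary $J(a,b)=(-\bar b,\bar a)$. On several qubits $J$ denotes its tensor power.

### 2.2 The local gauge

For $S\subseteq[n]$, the *sector* $V_S$ is the span of the Pauli strings with support exactly $S$. Let $X_S$ be the component of an operator $X$ in $V_S$. The sectors are inequivalent, absolutely irreducible representations of the local Clifford group. For a uniformly random local Clifford $U$ and $F\in V_S$, Schur orthogonality gives
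$$\mathbb E_U\big[P(y|U)\,U^\dagger FU\big]=3^{-|S|}\,\mathrm{Tr}(E_yF)\,\rho_S,\tag{1}$$
$$\mathbb E_U\big[P(y|U)\,UFU^\dagger\big]=3^{-|S|}\,\mathrm{Tr}(\rho F)\,E_{y,S}.\tag{2}$$
The data are therefore equivalent to the tensors $E_{y,S}\otimes\rho_S$, and are invariant under
$$\rho_S\to\rho_S/g_S,\qquad E_{y,S}\to g_SE_{y,S},\qquad S\neq\emptyset .\tag{3}$$
This gauge is familiar from Pauli noise learning [12]. The gauge of [1] is the case in which all $g_S$ are equal.

> **Running example.** Let $|\psi\rangle=\cos\theta|00\rangle+\sin\theta|11\rangle$, with $c=\cos2\theta$ and $s=\sin2\theta$. Then
> $$4\psi=I+cZ_1+cZ_2+\big(ZZ+s(XX-YY)\big).$$
> Each of the three nontrivial sectors can be rescaled. The ratio $s$ within the last sector is gauge invariant, and purity gives $c=\pm\sqrt{1-s^2}$.

### 2.3 Identifiability of pure states

The phase of $|0\cdots0\rangle+e^{i\varphi}|1\cdots1\rangle$ appears only in the sector $[n]$. Any result covering all pure states therefore needs the following condition.

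**Condition 1.** $E_{y,[n]}\ne0$ for some $y$.

**Theorem 1 (Purity leaves only time reversal).** *Let $\psi$ be pure and let $E$ satisfy Condition 1. Suppose a pure state $\phi$ and some detector $E'$ give the same data as $(\psi,E)$ for all local Clifford gates. Then, for some $T\subseteq[n]$,*
$$|\psi\rangle=|\xi\rangle_T\otimes|\chi\rangle_{T^c},\qquad|\phi\rangle\propto\big(J|\xi\rangle\big)_T\otimes|\chi\rangle_{T^c}.$$
*If $E$ comes from a noise matrix, every such $\phi$ occurs with a suitable noise matrix.*

A genuinely multipartite entangled state thus has at most two candidates, $|\psi\rangle$ and $J|\psi\rangle$, however strong the noise. The proof is in Appendix A.

## 3 Local simultaneous tomography: conditions and algorithm

### 3.1 A sufficient condition for uniqueness

The remaining ambiguity amounts to exchanging the labels 0 and 1 on the qubits in $T$. To exclude it, let $Z_S=\prod_{j\in S}Z_j$ and $y(S)=\sum_{j\in S}y_j$, and define the *parity visibility*
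$$\lambda_S=2^{-n}\sum_y(-1)^{y(S)}\,\mathrm{Tr}(E_yZ_S)\in[-1,1].$$
We call the $n+1$ sets with $|S|\ge n-1$ the *top sets*.

**Condition 2.** $\lambda_S\ge\lambda>0$ for every top set.

If a noise matrix misreads the string with average probability $p<1/2$, this holds with $\lambda=1-2p$, whatever the correlations. It also holds for independent errors of average rates $p_j<1/2$, with $\lambda=\prod_j(1-2p_j)$.

In each shot we draw a fresh local Clifford $U$ and record $y$. Let $\hat Y_S$ be the average over shots of
$$2^{-n}\,3^{|S|}(-1)^{y(S)}\,U^\dagger Z_SU.\tag{4}$$
By (1), its mean is $\lambda_S\rho_S$. This is the usual twirled estimator [3, 4], except that we have no reference state on which to measure $\lambda_S$.

### 3.2 The algorithm

Fix a qubit $k$, and let $x$ be a product of unit vectors on the other qubits. Define a vector and a $2\times2$ matrix on qubit $k$ by
$$\psi_x=\langle x|\psi\rangle,\qquad X[x]=2^{n-1}\langle x|X|Jx\rangle .$$
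Since $\langle x_j|Jx_j\rangle=0$, only two sectors contribute to $X[x]$. Its traceless part is $X_{[n]}[x]$, and its scalar part is $X_{[n]\setminus k}[x]$.

For a pure state, the matrix
$$\psi[x]=2^{n-1}\psi_x\psi_{Jx}^\dagger=B+\tfrac t2I,\qquad \mathrm{Tr}B=0,$$
is singular, so $t^2=-4\det B$. This identity ties together sectors that (3) rescales independently. **Algorithm 1** applies it for every $k$ and every $x$ in the set $\mathcal X_k$ of the $6^{n-1}$ products of Pauli eigenstates.

**Step 1: Completing the matrices.** Set $\hat B=\hat Y_{[n]}[x]$ and $\hat\tau=\mathrm{Tr}\,\hat Y_{[n]\setminus k}[x]$. Let $\hat t$ be a square root of $-4\det\hat B$ nearest to $\hat\tau$.

**Step 2: Finding the state.** Output a unit vector $|\phi\rangle$ minimizing
$$\sum_k\sum_{x\in\mathcal X_k}\big\|(\tfrac{\hat t}2I-\hat B)\,\phi_x\big\|^2 .$$
This is an eigenvector computation, and both steps take time $2^{O(n)}$.

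**Step 3: Finding the detector.** For each $S$ with $\phi_S\ne0$, solve (2) for $E_{y,S}$, using $F=\phi_S$ and $\phi$ in place of $\rho$.

> **Running example.** For $k=2$ and $x=|+\rangle$, exact data give
> $$\hat B=\frac{\lambda_{\{1,2\}}}2\begin{pmatrix}-1&s\\-s&1\end{pmatrix},\qquad\hat\tau=-\lambda_{\{1\}}c .$$
> Step 1 returns $\hat t=-\lambda_{\{1,2\}}c$. The kernel of $\frac{\hat t}2I-\hat B$ is spanned by $(\cos\theta,\sin\theta)\propto\psi_x$, whatever the two visibilities are.

On exact data the algorithm returns $\psi$ (Appendix D), and hence every $E_{y,S}$ with $\psi_S\neq0$. The other components of the detector do not affect the data. For almost every $\psi$ there are none, because each $\mathrm{Tr}\,\psi_S^2$ is a polynomial that is nonzero at $|0\cdots0\rangle$.

### 3.3 Stability

We measure errors in the seminorms
$$\|X\|_{(k)}=\sup_{\mathcal B}\ \operatorname*{avg}_{x\in\mathcal B}\|X[x]\|_1,$$
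where $\mathcal B$ runs over orthonormal bases of product vectors on the qubits other than $k$. These seminorms never exceed the trace norm, so the next theorem also holds with trace-norm errors.

**Theorem 2 (Stability under unknown rescaling).** *Let $\psi,\phi$ be pure, and let $a_S>0$ and $b_S\ge\lambda>0$ for the top sets. Suppose*
$$\|a_S\psi_S-b_S\phi_S\|_{(k)}\le\delta\qquad\text{for all }k\text{ and }S\in\{[n],[n]\setminus k\}.$$
*Then $|a_{[n]}-b_{[n]}|\le\delta$ and*
$$1-|\langle\psi|\phi\rangle|^2\le 20\,n\,\delta/\lambda .$$

The bound contains no factor $2^n$ and no parameter of the state. Its proof, in Appendix C, also gives a structural statement.

**Corollary 1 (Parent Hamiltonians of top weight).** *Every pure $n$-qubit state is the unique ground state of a Hamiltonian of norm $1$ and gap at least $1/(2n)$ that contains only Pauli strings of weight $n$ and $n-1$.*

The corresponding Hamiltonians in [8] are for odd $n$ and use all odd weights, which make up about half of the Pauli strings. Corollary 1 covers every $n$ and uses a fraction $(1+n/3)(3/4)^n$ of them.

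### 3.4 Sample complexity

Besides Algorithm 1 we consider the *minimum-distance fit*. It chooses a pure $\phi$ and numbers $b_S\in[\lambda,1]$ to minimize the largest $\|\hat Y_S-b_S\phi_S\|_{(k)}$ over the pairs $(k,S)$ in Theorem 2.

**Theorem 3 (Complexity with local gates).** *Assume Condition 2. Let $0<\eta,\gamma<1$ and*
$$N_0=\frac{n^2\,(n\log n+\log(1/\gamma))}{\lambda^2\eta^2}.$$
*Each of the following holds with probability at least $1-\gamma$.*

1. *Let $\rho$ have largest eigenvalue $1-\zeta$, with eigenvector $|\psi\rangle$. From $O(6^nN_0)$ shots, the minimum-distance fit estimates $\psi$ with infidelity at most $\eta+80n\zeta/\lambda$.*
2. *Let $\rho=\psi$ be pure. From $O(96^nN_0)$ shots, Algorithm 1 estimates $\psi$ with infidelity at most $\eta$.*

Part 1 shows that approximate purity is enough, but makes no claim about running time. Part 2 has a larger exponent, with both shots and time polynomial in the dimension. The proof is in Appendix D.

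## 4 Limits of local gates

Purity cannot be weakened to a known value $\mathrm{Tr}\rho^2<1$, nor replaced by independence of the noise, although both priors can fix the gauge in [1]. To see this, take a product of two mixed qubits with Bloch lengths $r_1,r_2\in(0,1)$, read with independent bit flips of rates in $(0,1/2)$. Small changes of $r_1,r_2$ that preserve $(1+r_1^2)(1+r_2^2)$ are compensated exactly by changing the rates.

There is also a statistical cost. For fixed $n$, order $1/\eta$ shots suffice with weak noise if the detector is calibrated or $n$-qubit Clifford gates are trusted. In both cases linear inversion estimates a positive multiple of $\psi-I/2^n$. With local gates and an unknown detector, the exponent in Theorem 3 cannot be improved.

**Theorem 4 (The rate $\eta^{-2}$ is optimal).** *Let $0<p<1/2$ and $0<\eta\le p^2/1024$. Consider a protocol that uses single-qubit gates, possibly chosen adaptively between shots. Suppose it reaches infidelity $\eta$ with probability $2/3$ for every pure state and every noise matrix with all $A_{zz}\ge1-p$. Then it uses $\Omega(p^3/\eta^2)$ shots.*

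The hard instances, given in Appendix E, lie near a Bell state.

## 5 Discussion

A pure state supplies the calibration needed for its own tomography, even under local control and correlated readout errors. The detector need only have positive visibility for $n+1$ parities, and the visibilities need not be known. The price is a change from $\eta^{-1}$ to $\eta^{-2}$ shots.

We have not determined the optimal dependence on $n$. It is open whether $6^n$ can be lowered towards $2^n$, and whether the bound for the minimum-distance fit can be reached in time polynomial in $2^n$. Like [1], we also assume that the trusted gates are exact.

## Appendix A. Identifiability: proof of Theorem 1

For a product vector $x=x_1\otimes\cdots\otimes x_n$, put $f_\psi(x)=\langle x|\psi\rangle$. This is a nonzero polynomial in the conjugated coordinates, homogeneous of degree one in each qubit. Since $J$ is antiunitary and $J^2=(-1)^n$,
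$$\langle x|\psi\rangle\langle\psi|Jx\rangle=(-1)^nf_\psi(x)f_{J\psi}(x).$$
The left side is a linear function of $\psi_{[n]}$ alone. In particular $\psi_{[n]}\ne0$.

Equality of the data gives $E_{y,[n]}\otimes\psi_{[n]}=E'_{y,[n]}\otimes\phi_{[n]}$, and this tensor is nonzero for some $y$. Hence $\phi_{[n]}$ is a nonzero multiple of $\psi_{[n]}$, and
$$f_\phi f_{J\phi}\propto f_\psi f_{J\psi}.$$

Factors of a multihomogeneous polynomial are multihomogeneous. The irreducible factors of $f_\psi$ therefore involve disjoint blocks of qubits, and correspond to the finest factorization $|\psi\rangle=\bigotimes_i|\xi_i\rangle$. The irreducible factors of $f_{J\psi}$ are the $f_{J\xi_i}$. Now $f_\phi$ divides $\prod_if_{\xi_i}f_{J\xi_i}$ and has degree one in each qubit. By unique factorization it takes exactly one factor from each pair, which is the claimed form.

Conversely, such a state has $\phi_S=(-1)^{|S\cap T|}\psi_S$. Flipping the input bits of $A$ in $T$ multiplies $E_{y,S}$ by the same sign, so the data agree. ∎

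## Appendix B. Technical lemmas

A *tree basis* is obtained by measuring qubits in order, with each single-qubit basis depending on the earlier outcomes. We use the following known fact [13, 14, 11].

**Fact.** *For any two traceless Hermitian operators $D_1,D_2$ on a set of qubits, there is a tree basis in which both have zero diagonal.*

Indeed, their reductions to the first qubit have the form $\vec r_i\cdot\vec\sigma$. Measure along an axis orthogonal to $\vec r_1$ and $\vec r_2$. For each outcome $u$ both operators $\langle u|D_i|u\rangle$ are traceless, and we recurse.

The next lemma is a variant of the certification bound of [11] with one additional, freely chosen constraint.

**Lemma 1 (Constrained bases).** *Let $\psi$ be pure and $D$ traceless Hermitian. There are orthonormal bases $\mathcal B_k$ of product vectors on the qubits other than $k$, with $\mathrm{Tr}\langle x|D|x\rangle=0$ for all $x\in\mathcal B_k$, such that the projectors $G_k$ onto $\mathrm{span}\{x\otimes\psi_x:x\in\mathcal B_k\}$ satisfy*
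$$\sum_{k=1}^n(I-G_k)\succeq I-\psi .$$

*Proof.* Take a tree basis of all $n$ qubits in which $D$ has zero diagonal. A node $\nu$ at depth $k-1$ is a product vector on the first $k-1$ qubits, with children $\nu\otimes u$ and $\nu\otimes v$. Write $\langle\nu|\psi\rangle=u\otimes\alpha+v\otimes\beta$. The operators
$$D_1=\mathrm{Tr}_k\langle\nu|D|\nu\rangle,\qquad D_2=\|\beta\|^2\alpha\alpha^\dagger-\|\alpha\|^2\beta\beta^\dagger$$
on the last $n-k$ qubits are traceless. Let $\{z\}$ be the basis given by the Fact, which depends on $\nu$. Let $\mathcal B_k$ consist of all $x=\nu\otimes z$. The constraint involving $D$ holds by the choice of $D_1$.

Attach a subspace $W_\nu$ to each node as follows.

- If $\alpha,\beta\ne0$, it is spanned by $\nu\otimes(\|\beta\|^2u\otimes\alpha-\|\alpha\|^2v\otimes\beta)$.
- If only $\beta$ vanishes, it is $\nu\otimes v\otimes(\mathbb C^2)^{\otimes(n-k)}$, and symmetrically if only $\alpha$ vanishes.
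- If both vanish, it is zero.

For $x=\nu\otimes z$ we have $\psi_x=\langle z|\alpha\rangle u+\langle z|\beta\rangle v$. In the first case, the overlap of $x\otimes\psi_x$ with the spanning vector is $\langle z|D_2|z\rangle=0$. In the other cases orthogonality is immediate. Thus $G_kW_\nu=0$.

By induction from the leaves, whenever $\langle\nu|\psi\rangle\ne0$, the space $\nu\otimes(\mathbb C^2)^{\otimes(n-k+1)}$ is the orthogonal sum of the line through $\nu\otimes\langle\nu|\psi\rangle$ and the spaces $W_{\nu'}$ at or below $\nu$. Let $\Pi_k$ project onto the sum of the $W_\nu$ at depth $k-1$. At the root we obtain $\sum_k\Pi_k=I-\psi$. Since $I-G_k\succeq\Pi_k$, the lemma follows. ∎

**Lemma 2 ($2\times2$ matrices).** *Write $M=B+\frac t2I$ and $M'=B'+\frac{t'}2I$ with $B,B'$ traceless. Let $w=\|M\|_1$ and $e=\|B-B'\|_1$.*

1. *We have $\|B\|_1\le w$ and $|t|\le w$.*
2. *If $M$ is singular, then $\|B\|_1=w$.*
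3. *If both matrices are singular, then $|t-t'|\,|t+t'|\le2e(2w+e)$.*

*Proof.* The adjugate $\operatorname{adj}M=\frac t2I-B=\sigma_yM^T\sigma_y$ has trace norm $w$. Taking $(M\mp\operatorname{adj}M)/2$ gives 1.

If $M$ is singular, then $t^2=-4\det B=2\mathrm{Tr}B^2$. Hence
$$\|B\|_1^2=\|B\|_2^2+2|\det B|=\|B\|_2^2+|t|^2/2=\|M\|_2^2=w^2 .$$
Finally, $t^2-t'^2=2\mathrm{Tr}[(B-B')(B+B')]$ gives 3. ∎

## Appendix C. Stability: proofs of Theorem 2 and Corollary 1

**Fixing the $n$-body scale.** For any unitaries $R_x$ on qubit $k$, the operator $\sum_{x\in\mathcal B}|Jx\rangle\langle x|\otimes R_x$ is unitary. Duality for the trace norm and Lemma 2(1) give
$$\|X_S\|_{(k)}\le\|X\|_{(k)}\le\|X\|_1,\qquad S\in\{[n],[n]\setminus k\}.\tag{5}$$

Apply Lemma 1 with $D=\psi-J\psi J^{-1}$. Then $\|\psi_x\|=\|\psi_{Jx}\|$ on $\mathcal B_k$, so the numbers
$$w_x=\|\psi[x]\|_1=2^{n-1}\|\psi_x\|^2$$
have average $1$ over $\mathcal B_k$. By Lemma 2(2) and (5), *every pure state satisfies* $\|\psi_{[n]}\|_{(k)}=1$. The triangle inequality now gives
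$$|a_{[n]}-b_{[n]}|\le\delta,\qquad\|\psi_{[n]}-\phi_{[n]}\|_{(k)}\le2\delta/\lambda .$$

**Comparing the traces.** For $x\in\mathcal B_k$, use the notation of Lemma 2 with $M=\psi[x]$ and $M'=\phi[x]$, both singular. Put
$$\mu=a_{[n]\setminus k}/b_{[n]\setminus k}>0,\qquad f=|t'-\mu t|,\qquad d=|t-t'| .$$
Over $\mathcal B_k$ we have $\operatorname{avg}e\le2\delta/\lambda$ and $\operatorname{avg}f\le\delta/\lambda$.

Positivity of $\mu$ gives $|t|\le|t+t'|+f$. Lemma 2 gives $|t'|\le\|B'\|_1\le w+e$, so $d\le2w+e$. Therefore
$$d|t|\le d|t+t'|+df\le(2w+e)(2e+f).$$
If $e\le w$, this is at most $w(6e+3f)$. If $e>w$, then directly $d|t|\le(2w+e)w\le3ew$. In both cases
$$d|t|\le w(6e+3f).\tag{6}$$

**Bounding the infidelity.** Let $C_x=M^\dagger/w$, with $C_x=0$ when $w=0$, and define
$$K_k=\sum_{x\in\mathcal B_k}|Jx\rangle\langle x|\otimes C_x .$$
Then $K_k^\dagger K_k=G_k$. For $w>0$ we have $\|C_x\|=1$, $\mathrm{Tr}(C_xM)=w$ and $|\mathrm{Tr}\,C_x|=|t|/w$. By (6),
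$$\operatorname{Re}\mathrm{Tr}(C_xM')\ge w-e-\frac{d|t|}{2w}\ge w-4e-\tfrac32f .$$
The final bound is trivial when $w=0$. Averaging over $\mathcal B_k$ gives
$$r:=\operatorname{Re}\langle\phi|K_k|\phi\rangle\ge1-10\delta/\lambda .$$
Hence $\langle\phi|G_k|\phi\rangle=\|K_k|\phi\rangle\|^2\ge r^2\ge2r-1\ge1-20\delta/\lambda$. Summing over $k$ in Lemma 1 proves Theorem 2. ∎

**Proof of Corollary 1.** Let $H=\frac1{2n}\sum_k(K_k+K_k^\dagger)$. Each term of $K_k$ is traceless on every qubit other than $k$, so $H$ contains only weights $n$ and $n-1$. Also $\|H\|\le1$ and $\langle\psi|H|\psi\rangle=1$. For any unit vector $|\chi\rangle$,
$$\operatorname{Re}\langle\chi|K_k|\chi\rangle\le\langle\chi|G_k|\chi\rangle^{1/2}\le1-\tfrac12\langle\chi|I-G_k|\chi\rangle .$$
Lemma 1 gives $H\preceq I-(I-\psi)/(2n)$, so $-H$ is the required Hamiltonian. ∎

## Appendix D. Sample complexity: proof of Theorem 3

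### D.1 Shot error

**Lemma 3.** *Let $\delta\le1$. With $N=O\big(6^n(n\log n+\log(1/\gamma))/\delta^2\big)$ shots, with probability at least $1-\gamma$,*
$$\|(\hat Y_S-\lambda_S\rho_S)[x]\|_1\le\delta$$
*for all $k$, all $S\in\{[n],[n]\setminus k\}$ and all $x$.*

*Proof.* Evaluated at $x$, the operator (4) equals $\pm\frac12 3^{|S|}\prod_{j\ne k}\langle x_j|\sigma_j|Jx_j\rangle$ times a Pauli matrix or the identity. The $\sigma_j$ are independent and uniform in $\{X,Y,Z\}$, and $\mathbb E|\langle x_j|\sigma_j|Jx_j\rangle|^2=2/3$. Each entry is thus bounded by $3^n$ and has second moment at most $6^n$. By Bernstein's inequality, the error at a fixed $x$ exceeds $\delta/2$ with probability at most $16e^{-\Omega(N\delta^2/6^n)}$.

Let $m$ be the supremum of the error over $x$. The error matrix is a homogeneous quadratic in each $\bar x_j$. By polarization, moving one $x_j$ a distance $h$ changes it by at most $2mh$. So $m$ is at most twice the maximum over a product of $1/(4n)$-nets. This product has $e^{O(n\log n)}$ points, and a union bound finishes the proof. ∎

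### D.2 The minimum-distance fit

We have $\|\rho-\psi\|_1=2\zeta$. By Lemma 3 and (5), the candidate $(\psi,\lambda_S)$ has misfit at most $\delta+2\zeta$, and hence so does the minimizer. Theorem 2 applies with error $2\delta+4\zeta$. Taking $\delta=\lambda\eta/(40n)$ proves part 1.

### D.3 Algorithm 1

Define a linear map $L$ by
$$L|\chi\rangle=\big(2^{(n-1)/2}\operatorname{adj}(\psi[x])\,\chi_x\big)_{k,\ x\in\mathcal X_k},$$
where the squared norm sums over $k$ and averages over $x$. Since $\psi[x]=2^{n-1}\psi_x\psi_{Jx}^\dagger$,
$$\|L|\chi\rangle\|^2=8^{n-1}\sum_k\operatorname*{avg}_{x\in\mathcal X_k}\|(J\psi)_x\|^2\,|\det(\psi_x,\chi_x)|^2 .\tag{7}$$
In particular $L|\psi\rangle=0$. The six Pauli eigenstates form a 3-design: for $\ell\le3$, the average of $|u\rangle\langle u|^{\otimes\ell}$ is the symmetric projector divided by $\ell+1$.

**Spectral gap.** Fix $k$ and a unit vector $|\chi\rangle$. Write $\det(\psi_x,\chi_x)=\langle x\otimes x|\Omega_k\rangle$ with $\Omega_k\in\bigotimes_{j\ne k}\mathrm{Sym}^2\mathbb C^2$.

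We first use the argument behind Bombieri's inequality [15]. On $\mathbb C^2\otimes\mathrm{Sym}^2\mathbb C^2$, the symmetric projector is $(I+F_{12}+F_{13})/3$, where $F_{ij}$ are swaps. Expand the product of these projectors over $j\neq k$ and take the expectation in $J|\psi\rangle\otimes\Omega_k$. Each term is the trace of a product of two positive reduced operators, and so is nonnegative. Keeping only the identity term shows that the $k$th average in (7) is at least $12^{1-n}\|\Omega_k\|^2$.

Next apply Lemma 1 with $D=\psi-I/2^n$, so that $\|\psi_x\|^2=2^{1-n}$ on $\mathcal B_k$. The vectors $x\otimes x$ with $x\in\mathcal B_k$ are orthonormal, hence
$$\langle\chi|I-G_k|\chi\rangle=2^{n-1}\sum_{x\in\mathcal B_k}|\det(\psi_x,\chi_x)|^2\le2^{n-1}\|\Omega_k\|^2 .$$
Combining the two bounds and summing over $k$ gives
$$\|L|\chi\rangle\|^2\ge3^{1-n}\big(1-|\langle\psi|\chi\rangle|^2\big).\tag{8}$$

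**Perturbation.** Assume the event of Lemma 3, with $\epsilon=\delta/\lambda\le1$. Put
$$B'=\hat B/\lambda_{[n]},\qquad t'=\hat t/\lambda_{[n]},\qquad\tau=\hat\tau/\lambda_{[n]\setminus k}.$$
The matrix $M'=B'+\frac{t'}2I$ is singular. Step 2 minimizes $\|L'|\phi\rangle\|$, where $L'$ is defined like $L$ with $M'$ in place of $M=\psi[x]$.

We have $\|B'-B\|_1\le\epsilon$ and $|\tau-t|\le\epsilon$. The root chosen in Step 1 satisfies $\operatorname{Re}(t'\bar\tau)\ge0$, that is, $|t'-\tau|\le|t'+\tau|$. Hence $d=|t-t'|\le|t+t'|+2\epsilon$. Lemma 2(3) gives $d^2\le2\epsilon(2w+\epsilon)+2\epsilon d$, so $d^2\le8\epsilon w+8\epsilon^2$. It follows that
$$\|\operatorname{adj}(M'-M)\|^2\le(\epsilon+d/2)^2\le6\epsilon^2+4\epsilon w .$$

Now $w\le2^{n-2}(\|\psi_x\|^2+\|(J\psi)_x\|^2)$. For a unit vector $|\chi\rangle$, the design property gives
$$\operatorname{avg}\,2^{n-1}\|\chi_x\|^2=1,\qquad\operatorname{avg}\,2^{n-1}w\|\chi_x\|^2\le(4/3)^{n-1}.$$
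Thus $\|L'-L\|^2\le10n\epsilon(4/3)^{n-1}$.

By minimality, $\|L'|\phi\rangle\|\le\|L'|\psi\rangle\|\le\|L'-L\|$, so $\|L|\phi\rangle\|\le2\|L'-L\|$. With (8),
$$1-|\langle\psi|\phi\rangle|^2\le10\,n\,4^n\delta/\lambda .$$
The case $\delta=0$ shows that the algorithm is correct on exact data. Taking $\delta=\lambda\eta/(10n4^n)$ in Lemma 3 proves part 2. ∎

## Appendix E. Lower bound: proof of Theorem 4

It suffices to treat two qubits, with any others in $|0\rangle$ and read perfectly. We compare two hypotheses $i=1,2$. Under both, the detector flips the first bit alone with probability $p/4$, and likewise the second bit alone. It flips both bits with probability $p/4$ under hypothesis 1, and $p/2$ under hypothesis 2.

Both noise matrices have $A_{zz}\ge1-p$ and all entries at least $p/4$. The two-bit visibility is $1-p$ in both cases. The one-bit visibilities are $\kappa_1=1-p$ and $\kappa_2=1-3p/2$.

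Take the states of the running example with
$$c_2=16\sqrt\eta/p\le\tfrac12,\qquad c_1=c_2\kappa_2/\kappa_1,\qquad s_i=\sqrt{1-c_i^2}.$$
Then $pc_2/2\le c_2-c_1\le pc_2$. The angle between the states is at least $(c_2-c_1)/2\ge4\sqrt\eta>2\arcsin\sqrt\eta$. An estimate with infidelity at most $\eta$ therefore identifies the hypothesis.

If the qubits are measured along unit vectors $\vec u,\vec v$, the outcomes $o,o'=\pm1$ have probability
$$\tfrac14\Big[1+\kappa_ic_i(ou_z+o'v_z)+(1-p)\,oo'\big(u_zv_z+s_i(u_xv_x-u_yv_y)\big)\Big].$$
Since $\kappa_1c_1=\kappa_2c_2$, each probability differs between the hypotheses by at most $|s_1-s_2|/4$, and $|s_1-s_2|\le2pc_2^2$. Every probability is at least $p/4$. Bounding relative entropy by the $\chi^2$ divergence, one shot in any setting contributes at most
$$|s_1-s_2|^2/p\le4pc_2^4=2^{18}\eta^2/p^3 .$$
By the chain rule, $N$ adaptively chosen shots contribute at most $N$ times this amount. Success probability $2/3$ requires total variation distance at least $1/3$, so Pinsker's inequality gives $N=\Omega(p^3/\eta^2)$. ∎
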